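# The Locality of End-to-End Proportional Fairness in Wireless Networks with Random Access

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far the nodes of a slotted Aloha network must look in order to give every session its proportionally fair rate. Two hops are known to suffice for single-hop sessions. For end-to-end sessions, we show that the answer depends on the dimension of the network. Suppose that degrees and route lengths are bounded and that each node originates at most $M$ sessions. Let $\kappa(r)$ be the effective conductance from a node to the nodes beyond distance $r$. We prove that traffic beyond distance $r$ changes the logarithm of a fair rate by $O(\log(1+\sqrt{M\kappa(r)}))$. On grids and on a strip of width eight, routes of at most two hops attain this order once $M$ exceeds an absolute constant. For such $M$ and small $\varepsilon$, we also determine the worst-case number of communication rounds needed to find attempt probabilities that give every session a fraction $1-\varepsilon$ of its fair rate. With messages of unrestricted size, it is $\Theta(M/\varepsilon^2)$ on the strip and $\exp(\Theta(M/\varepsilon^2))$ on the planar grid. On the three-dimensional grid, no number of rounds independent of the network size suffices.

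**Categories and Subject Descriptors:** C.2.4 [Computer-Communication Networks]: Distributed Systems

**General Terms:** Algorithms, Theory

**Keywords:** Random access, proportional fairness, local algorithms, effective conductance

## 1. INTRODUCTION

When every session of an Aloha network uses a single link, proportional fairness is a local matter. Kar, Sarkar and Tassiulas [2] showed that each node can read its optimal attempt probabilities off its two-hop neighborhood. For end-to-end sessions, Wang and Kar [1] replaced this formula by two iterative cross-layer algorithms. Each iteration uses local information, but the region that has influenced a node grows with every iteration.

In this paper, we ask how much of this growth is necessary. Suppose that all routes are short and that a node knows the traffic within distance $r$. How well does this determine the fair rates of its sessions? Can the nodes choose, from such knowledge, attempt probabilities that leave no session far below its fair rate?

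Both answers are governed by the hearing graph, viewed as an electrical network. We first prove an inequality that compares the fair rates of any two traffic patterns. It needs no assumption on which links are saturated or on the uniqueness of prices. For bounded degrees, route lengths and loads, it shows that the effect of distant traffic vanishes whenever random walk on the hearing graph is recurrent. It also leads to a distributed algorithm.

We then prove matching lower bounds, using routes of one or two hops and a large but bounded number of sessions per node. On the planar grid, the effect of traffic at distance $r$ can be of order $1/\sqrt{\log r}$. On the three-dimensional grid, it need not decay at all. Different routes in our examples never share a node, so with fixed link capacities they would not interact. The whole effect comes from the coupling between the link layer and the transport layer.

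Section 2 reviews earlier work, and Section 3 gives the model and the question. Section 4 contains the upper bounds and the algorithm, and Section 5 contains the lower bounds. Section 6 compares them, and Section 7 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Proportional fairness is due to Kelly [3]. Wang and Kar [1] formulated its end-to-end version for Aloha and showed that it is a convex program in logarithmic variables. Lee *et al.* [4] and Liu and Stolyar [5] gave further convergent algorithms. The formula for attempt probabilities in terms of link weights, which appears in Lemma 1, comes from [2] and from Gupta and Stolyar [6]. These works design particular methods. Our concern is the information that any method needs.

The closest results are on the decay of sensitivity in optimization. Rebeschini and Tatikonda [7] treat smooth problems with linear equality constraints. For network flows, they express sensitivities through Green's functions of random walks and prove exponential decay on expanders. Brown *et al.* [8] develop this approach into a theory of local computation. Shin *et al.* [9] prove exponential decay for nonlinear programs under small perturbations, assuming uniform second-order and linear independence conditions. We allow arbitrary changes of traffic and make no regularity assumption. Our examples show that, for end-to-end Aloha on the planar grid, even polynomial decay fails in the worst case.

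Our model of computation is that of Linial [10]. Kuhn *et al.* [11] study how well the *objective value* of a packing or covering program can be approximated in this model. Floréen *et al.* [12] approximate the value of max-min linear programs within $1+O(1/r)$ on grids of every dimension. The dependence on dimension found here arises because each session is compared with its own fair rate.

The proof of Theorem 1 adapts the cutoff argument behind Caccioppoli's inequality for harmonic functions (see [13] for graphs). The facts that we use about conductance are standard [14]. The link layer iteration in Section 4.3 is the best-response iteration for Aloha studied by Jin and Kesidis [15].

## 3. FORMULATION

### 3.1 System Model

We use the model of [1]. The hearing graph $G$ is undirected, has maximum degree at most $\Delta$, and may be infinite. A *traffic pattern* $S$ is a finite set of backlogged sessions with fixed routes. It is an *$(H,M)$-pattern* if every route has at most $H$ links and every node is the source of at most $M$ sessions. Several sessions may have the same route.

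A *hop* $h=(s,(i,j))$ is a session together with a link of its route, and we write $h\in s$. Let $N(h)$ consist of the receiver $j$ and all its neighbors, so that $|N(h)|\le\Delta+1$. The hop succeeds in a slot if $i$ serves it and the other nodes of $N(h)$ are silent. A session *touches* the nodes of $N(h)$ for each of its hops $h$. We write $s\sim t$ if sessions $s$ and $t$ touch a common node.

### 3.2 Rate Expressions

An *action* of node $i$ is either silence or a hop transmitted by $i$. In each slot, node $i$ draws an action independently from a distribution $\pi_i$. Let $P_i$ be the probability that it transmits. If $a(h,i)$ is the action that hop $h$ requires of node $i$, then the rate of $h$ is

$$x_h(\pi)=\prod_{i\in N(h)}\pi_i(a(h,i)).\tag{1}$$

The *fair rates* $y_s$ solve

$$\mathbf P:\qquad \max\ \sum_{s\in S}m_s\log y_s\qquad\text{s.t.}\quad y_s\le x_h(\pi)\quad\forall s\in S,\ h\in s,\tag{2}$$

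with all weights $m_s=1$. This is problem $\mathbf P$ of [1], with the attempt probability of each link divided among the sessions that use it. Other weights appear only as shorthand: $m$ sessions on the same route behave as one session of weight $m$, whose rate they share equally.

A *price vector* $\theta\ge0$ divides the weight of each session among its hops, so that $\sum_{h\in s}\theta_h=m_s$. Let $w_i(a)$ be the total price of the hops that require action $a$ of node $i$, and let $W_i=\sum_a w_i(a)$. The dual function is

$$D(\theta)=\max_\pi\sum_h\theta_h\log x_h(\pi).$$

**LEMMA 1.** *Let $\pi$ be optimal in (2), and let $\theta$ minimize $D$ over price vectors. Then $w_i(a)=W_i\pi_i(a)$ for all $i$ and $a$, and $x_h(\pi)=y_s$ whenever $h\in s$ and $\theta_h>0$. The fair rates are unique. For an $(H,M)$-pattern, they are at least*

$$y_{\min}=\left(HM(\Delta+1)^{H+1}\right)^{-(\Delta+1)}.$$

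### 3.3 Problem Statement

Two patterns *agree within distance $r$ of a node $o$* if they have the same sessions with sources at distance at most $r$ from $o$. The *influence* $I(o,r)$ is the supremum of $|\log(y_s/y'_s)|$ over such pairs of $(H,M)$-patterns and over sessions $s$ with source $o$. Let $I(r)=\sup_o I(o,r)$. For $H=1$, the formula of [2] gives $I(r)=0$ for $r\ge4$.

In a *distributed algorithm*, each node initially knows $G$, $H$, $M$ and the sessions whose routes contain it. In one round, it exchanges messages of any size with its neighbors. Local computation is free. The output is a fixed choice of attempt probabilities. The algorithm is *$\varepsilon$-fair* if, for every $(H,M)$-pattern, its output supports the rates $(1-\varepsilon)y_s$ for all sessions simultaneously.

We seek the order of $I(r)$ and the number of rounds needed for $\varepsilon$-fairness. For a function $\phi$ on the nodes, let $\|\nabla\phi\|^2$ be the sum of $(\phi_u-\phi_v)^2$ over the edges of $G$. The *effective conductance* is

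$$\kappa(o,r)=\min\{\|\nabla\phi\|^2:\ \phi_o=1,\ \phi_v=0\text{ if }\operatorname{dist}(o,v)>r\},\tag{3}$$

and $\kappa(r)=\sup_o\kappa(o,r)$.

On an infinite connected graph, $\kappa(o,r)\ge1/(r+1)$, and $\kappa(o,r)\to0$ exactly when simple random walk is recurrent. For $r\ge2$, $\kappa(r)$ has order $1/r$ on the strip $\mathbb Z\times\{1,\dots,8\}$, order $1/\log r$ on $\mathbb Z^2$, and order $1$ on $\mathbb Z^d$ for $d\ge3$ [14]. In these graphs, a node hears its nearest neighbors only.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Delta$ and $H$.

## 4. UPPER BOUNDS

### 4.1 Solution Approach

Optimal prices need not be unique, and they need not be stable under distant changes. However, the prices of a session always sum to one. We use this fact to compare the optimality conditions of two patterns, weighted by a function that vanishes where the patterns differ. Let $\psi(z)=e^z-1-z$.

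**THEOREM 1.** *Let $S$ and $S'$ be any two traffic patterns on a graph of maximum degree at most $\Delta$, with fair rates $y$ and $y'$. Let $\chi\ge0$ be a function on $S\cup S'$ that vanishes outside $S\cap S'$. Then*

$$\sum_{s\in S\cap S'}\chi_s^2\,\psi\!\left(\frac{|\log(y_s/y'_s)|}{\Delta+1}\right)\le 20\sum_{s\in S\cup S'}\ \max_{t\sim s}(\chi_t-\chi_s)^2.\tag{4}$$

Note that neither the route lengths nor the number of sessions per node is restricted here.

### 4.2 Locality Analysis

Choosing $\chi$ to be an electrical potential gives the following result.

**THEOREM 2.** *For $(H,M)$-patterns on any graph of maximum degree at most $\Delta$,*

$$I(o,r)\le C\log\left(1+\sqrt{M\kappa(o,r)}\right).\tag{5}$$

*Moreover, suppose that two such patterns on $\mathbb Z^d$ agree within distance $r\ge1$ of $o$. Then the sum of $\log^2(y_s/y'_s)$ over the sessions with sources within distance $r/2$ of $o$ is at most $CMr^{d-2}$.*

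Thus the mean squared change per node is $O(M/r^2)$ in every dimension. Section 5 shows that the change can be far larger at an individual session.

### 4.3 Distributed Algorithm

Fix $\varepsilon\in(0,1)$ and a radius $r\ge1$, and let $\eta=\varepsilon/4$.

1. **Transport layer.** Each source collects the sessions with sources within distance $r$ and solves $\mathbf P$ for them. This gives a rate $\tilde y_s$ for each of its own sessions. It sends the target $\hat y_s=e^{-2\eta}\tilde y_s$ along the route.

2. **Link layer.** Let $q_h$ be the attempt probability of hop $h=(s,(i,j))$. Starting from $q^{(0)}=0$, the nodes perform $\lceil\eta^{-1}\log(6/(\eta y_{\min}))\rceil$ iterations of
$$q_h^{(n+1)}=\hat y_s\prod_{k\in N(h)\setminus\{i\}}\left(1-P_k^{(n)}\right)^{-1}.\tag{6}$$

3. Each session sends at rate $e^{-\eta}\hat y_s$.

**THEOREM 3.** *Let $G$ be infinite and connected, with maximum degree at most $\Delta$. There are constants $c$ and $C$ such that, if $M\kappa(r)\le c\varepsilon^2$, the algorithm stops within $Cr$ rounds on every $(H,M)$-pattern. Its attempt probabilities support its session rates, and the rate of each session $s$ lies between $(1-\varepsilon)y_s$ and $y_s$.*

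## 5. LOWER BOUNDS

### 5.1 Solution Approach

The idea is to build an electrical circuit out of sessions. A *block* is a group of three routes whose prices can move in one direction without changing the attempt probabilities of its relays. This free parameter plays the role of a voltage. Single-hop sessions that interfere with two blocks play the role of resistors, and their numbers on the boundary set the boundary voltage.

Such a circuit supplies only a current of order $\kappa$ to the center. We therefore connect it to the observed session through a *lever*, a chain of routes along which price changes shrink and rate changes grow. A lever of the right length raises the effect from order $\kappa$ to order $\sqrt\kappa$.

### 5.2 Construction of the Network

A *cell* is a two-hop route, consisting of a source, a relay and a sink. A *resistor* is a one-hop route. A cell *jams* a node if its relay is adjacent to that node, and a one-hop route jams a node if its transmitter is. All routes are node-disjoint. Apart from the links of the routes, the only adjacencies between a transmitter and a receiver are those listed below.

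**Blocks.** A block has one center cell and two side cells. The center relay is adjacent to both side relays. The three sinks are the *ports* of the block.

**Circuits.** Take a finite bipartite multigraph $\Gamma$ whose vertices are blocks, one of which is the *root*. Each edge is a resistor that jams two side ports or two center ports. Each port has exactly one of the following uses:

- It belongs to an edge.
- It is a *boundary port*, jammed by a resistor that jams nothing else.
- It is a side port that carries a stub.
- It is the one side port of the root that carries the lever.

**Stubs.** A stub consists of cells $\mathsf F_8,\dots,\mathsf F_2$. Cell $\mathsf F_8$ jams the port, and $\mathsf F_n$ jams the sink of $\mathsf F_{n+1}$ for $n<8$.

**The lever.** Fix an even $k\ge2$. The lever begins with $\mathsf F_8,\dots,\mathsf F_3$, as in a stub, and we put $\mathsf B_0=\mathsf F_3$. Stage $j=1,\dots,k$ has three cells $\mathsf A_j,\mathsf B_j,\mathsf C_j$. Cell $\mathsf A_j$ jams the sink of $\mathsf B_{j-1}$, the relays of $\mathsf A_j$ and $\mathsf B_j$ are adjacent, and $\mathsf C_j$ jams the sink of $\mathsf A_j$.

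A last cell $\mathsf Z$ jams the sink of $\mathsf B_k$. A single one-hop session, the *probe*, jams the relay of $\mathsf Z$. In the *tuned* version, one more cell $\mathsf C_{k+1}$ jams the sink of $\mathsf Z$. In the *untuned* version, this cell is absent.

**Traffic.** Fix an integer $K\ge1$, and put

$$t_j=K(-3)^{-j},\qquad a_0=15120K,\qquad a_j=\lceil K3^{-j}\rceil\ \ (j\ge1),\qquad L=t_k/4.$$

For $\sigma\in\{0,1\}$, give a block the value $\tau=1-\sigma$ if it lies in the same class of $\Gamma$ as the root, and $\tau=\sigma$ otherwise. Boundary resistors and cells $\mathsf F_n$ inherit $\tau$ from their block. The pattern $S^\sigma$ has the numbers of sessions shown in Table 1. The other two columns are used in the proof.

**Table 1: The Routes of the Pattern $S^\sigma$.**

| Route | Number of sessions | Reference probability $P^*$ | Reference price of first hop |
|---|---|---|---|
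| Center cell | $12K$ | $3/4$ | $3K\tau$ |
| Side cell | $6K$ | $2/3$ | $2K(1-\tau)$ |
| Resistor, two center ports | $546K$ | $26/27$ | |
| Resistor, two side ports | $70K$ | $7/8$ | |
| Boundary resistor, center port | $26K(12-3\tau)$ | $26/27$ | |
| Boundary resistor, side port | $7K(4+2\tau)$ | $7/8$ | |
| $\mathsf F_n$ | $30240K/(n-2)!$ | $1-1/n$ | $(n-1)K(1-\tau)/4$ |
| $\mathsf A_j$ | $3a_j+2a_{j-1}$ | $1/2$ | $a_j-\sigma t_j$ |
| $\mathsf B_j$, $j\ge1$ | $3a_j$ | $1/2$ | $a_j+\sigma t_j/2$ |
| $\mathsf Z$ | $2+2a_k$ | $1/2$ | $1+\sigma L$ |
| $\mathsf C_j$ | as the cell it jams | $1/2$ | half that of the cell it jams |
| Probe | $1$ | | |

Let $M_0=30243$. Both $S^0$ and $S^1$ are $(2,M_0K)$-patterns, and they differ only in the numbers of sessions on the boundary resistors.

### 5.3 Locality Analysis

Let $\kappa_\Gamma$ be the minimum of

$$\sum_{uv\in\Gamma}(\phi_u-\phi_v)^2+\sum_{\text{boundary ports}}\phi_u^2\tag{7}$$

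over functions on the blocks that equal $1$ at the root. In the second sum, $u$ is the block of the port.

**LEMMA 2.** *Let $0<\kappa\le\min(1,\kappa_\Gamma)$ and $T=K\kappa$. The following statements hold with an absolute constant $c>0$.*

*(a) For a suitable lever, the logarithms of the fair rates of the probe in $S^0$ and $S^1$ differ by at least $c\log(1+\sqrt T)$.*

*(b) For a suitable tuned lever, suppose that each of $S^0$ and $S^1$ is given attempt probabilities that support $1-\varepsilon$ times its fair rates. If the two choices coincide at the probe and at the relays of $\mathsf Z$ and $\mathsf C_{k+1}$, then $\varepsilon\ge c\min(1,\sqrt T)$.*

Circuits with the largest possible order of conductance fit into the ordinary grids.

**THEOREM 4.** *Let $G$ be the strip $\mathbb Z\times\{1,\dots,8\}$ or a grid $\mathbb Z^d$ with $d\ge2$. Let $H\ge2$, $M\ge M_0$ and $r\ge2$.*

*(a) $I(r)\ge c\log(1+\sqrt{M\kappa(r)})$.*

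*(b) Every $\varepsilon$-fair algorithm that stops within $r$ rounds has $\varepsilon\ge c\min(1,\sqrt{M\kappa(r)})$. This also holds for randomized algorithms that succeed on each pattern with probability greater than $1/2$.*

*The patterns used fit in a box of side $O(r+\log M)$.*

The role of conductance is not special to grids. Say that a hearing graph is *placed on a graph $X$ with density $\nu$* if its nodes are assigned to vertices of $X$, at most $\nu$ to each vertex, and adjacent nodes are assigned to equal or adjacent vertices.

**THEOREM 5.** *Let $X$ be an infinite connected graph of maximum degree $\Delta_X$. Measure distances and conductances in $X$, and let constants depend also on $\Delta_X$ and $\nu$.*

*(a) The bound (5) holds for every hearing graph placed on $X$ with density $\nu$.*

*(b) There is a $\nu$, depending only on $\Delta_X$, with the following property. For all $o\in X$, $r\ge1$ and $M\ge M_0$, some hearing graph of maximum degree four, placed on $X$ with density $\nu$, has $I(o,r)\ge c\log(1+\sqrt{M\kappa(o,r)})$ with $H=2$.*

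For this $\nu$ and fixed $H\ge2$ and $M\ge M_0$, the worst-case influence at $o$ therefore tends to zero if and only if $X$ is recurrent.

## 6. COMPARISON OF THE BOUNDS

Theorems 2, 3 and 4 give Table 2. It holds for fixed $H\ge2$, all $M\ge M_0$ and $r\ge2$, and all $\varepsilon$ below a positive constant $\varepsilon_0$ that does not depend on $M$.

**Table 2: Worst-Case Influence and Number of Rounds.**

| Hearing graph | Order of $I(r)$ | Rounds for $\varepsilon$-fairness |
|---|---|---|
| Strip of width 8 | $\log(1+\sqrt{M/r})$ | $\Theta(M/\varepsilon^2)$ |
| $\mathbb Z^2$ | $\log(1+\sqrt{M/\log r})$ | $\exp(\Theta(M/\varepsilon^2))$ |
| $\mathbb Z^d$, $d\ge3$ | $\log(1+M)$ | no finite number |

For finite networks, Theorem 4 shows that a small fixed $\varepsilon$ requires $\Omega(n)$ rounds on the $n\times n\times n$ grid, already for $M=M_0$. The same holds on the $n\times n$ grid once $M\ge\max(M_0,\log n)$. Up to a constant factor, this is the time needed to collect the whole problem at one node. These bounds apply to any method whose iterations pass messages over a bounded distance, and hence to both algorithms of [1] when routes are short.

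It is worth noting that the two questions of Section 3.3 separate when $M\kappa(r)$ is large. On $\mathbb Z^3$, arbitrarily distant traffic can change a fair rate by a factor $M^c$. A constant fraction of every fair rate can nevertheless be guaranteed without communication. Indeed, only boundedly many distinct routes pass through a node. If each transmitter is silent half of the time and divides the rest equally among these routes, every route receives a rate of at least $c$.

## 7. CONCLUSIONS

Allowing routes of two hops changes the locality of proportional fairness in Aloha networks. With bounded load, the worst-case effect of distant traffic decays polynomially on a strip, logarithmically on the planar grid, and not at all on the three-dimensional grid. The same conductance determines how many rounds are needed to protect every session.

The lower bounds use specially designed traffic, and their constants have not been optimized. We make no lower-bound claim for $M<M_0$ or for random traffic.

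## APPENDIX

### A. PROOF OF LEMMA 1

In the variables $\pi$ and $\log y_s$, problem (2) is a strictly feasible convex program. Its Lagrange dual is the minimization of $D$ over price vectors. Complementary slackness gives $x_h=y_s$ when $\theta_h>0$. Moreover, $\pi$ maximizes

$$\sum_h\theta_h\log x_h(\pi)=\sum_i\sum_a w_i(a)\log\pi_i(a),$$

which forces $w_i(a)=W_i\pi_i(a)$.

Fix $\theta$. Every session has a hop with $\theta_h>0$. All factors of (1) for this hop are determined by $\theta$, so $y_s$ is unique. In an $(H,M)$-pattern, the hop can be chosen with $\theta_h\ge1/H$. A session touches only nodes within distance $H+1$ of its source, so $W_i\le M(\Delta+1)^{H+1}$. Each factor is at least $1/(HW_i)$, and hence $y_s\ge y_{\min}$. □

### B. PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** Let $(\pi,\theta)$ and $(\pi',\theta')$ be optimal for $S$ and $S'$. Extend $\pi'$ by zero to the hops of sessions outside $S'$. All sums below run over hops $h\in s\in S$ with $\theta_h>0$ and over nodes $i\in N(h)$. Put

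$$\rho_{hi}=\frac{\pi'_i(a(h,i))}{\pi_i(a(h,i))}.$$

By Lemma 1, for each node $i$,

$$\sum_{h:\,i\in N(h)}\theta_h(\rho_{hi}-1)=\sum_{a:\,w_i(a)>0}W_i\pi'_i(a)-W_i\le0.\tag{8}$$

For $s\in S\cap S'$, let $e_s=\log(y_s/y'_s)$. Each hop of positive price has $x_h(\pi)=y_s$ and $x_h(\pi')\ge y'_s>0$. Therefore

$$e_s\ge-\sum_{h\in s}\theta_h\sum_i\log\rho_{hi}.\tag{9}$$

Let $\bar\chi_i$ be the largest value of $\chi$ on the sessions that touch $i$, and let $f(\rho)=\rho-1-\log\rho$. Multiply (9) by $\chi_s^2$ and (8) by $\bar\chi_i^2$, and combine them. This gives

$$\sum_{s\in S\cap S'}\chi_s^2e_s\ge\sum_{h,i}\theta_h\left[\chi_s^2f(\rho_{hi})+(\bar\chi_i^2-\chi_s^2)(\rho_{hi}-1)\right],$$

where $\chi_s^2f(\rho_{hi})$ is read as zero when $\chi_s=0$.

Write $\delta=\bar\chi_i-\chi_s\ge0$ and $u=\max(1-\rho_{hi},0)\le1$. Since $f(\rho_{hi})\ge u^2/2$,

$$(\bar\chi_i^2-\chi_s^2)(1-\rho_{hi})\le2\chi_s\delta u+\delta^2\le\tfrac14\chi_s^2u^2+5\delta^2\le\tfrac12\chi_s^2f(\rho_{hi})+5\delta^2.$$

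Let $F_s=\sum_{h\in s}\theta_h\sum_i f(\rho_{hi})$, and let $Q$ be the sum on the right of (4). We have shown that

$$\sum\chi_s^2e_s\ge\tfrac12\sum\chi_s^2F_s-5(\Delta+1)Q.$$

Exchange $S$ and $S'$, define $F'_s$ accordingly, and add the two inequalities. The left sides cancel, so

$$\sum_{s\in S\cap S'}\chi_s^2(F_s+F'_s)\le20(\Delta+1)Q.\tag{10}$$

If $e_s\le0$, then (9) gives $|e_s|\le\sum_h\theta_h\sum_i\log\rho_{hi}$. The weights $\theta_h/(\Delta+1)$, summed over $h\in s$ and $i$, total at most one. The function $\psi$ is convex, vanishes at zero and increases on $[0,\infty)$, and $\psi(\log\rho)=f(\rho)$. Jensen's inequality therefore gives

$$\psi\big(|e_s|/(\Delta+1)\big)\le F_s/(\Delta+1).$$

If $e_s\ge0$, the same holds with $F'_s$. Now (4) follows from (10). □

**Proof of Theorem 2.** Let $\phi\ge0$ vanish beyond distance $r$ from $o$, and let $\chi_s$ be its value at the source of $s$. If $s\sim t$, their sources are within distance $2H+2$. By the Cauchy–Schwarz inequality along paths, $\max_{t\sim s}(\chi_t-\chi_s)^2$ is at most $2H+2$ times the sum of $(\phi_u-\phi_v)^2$ over the edges within this distance of the source. Each edge is counted for at most $CM$ sessions. Hence $Q\le CM\|\nabla\phi\|^2$.

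For (5), take the minimizer in (3), which is nonnegative, and keep one term on the left of (4). If $z\ge0$ and $\psi(z)\le A$, then $z\le\sqrt{2A}$, and so $e^z\le1+\sqrt{2A}+A\le(1+\sqrt A)^2$. Taking $A=CM\kappa(o,r)$ proves (5).

For the second claim, take $\phi$ equal to one up to distance $r/2$ and decreasing linearly to zero at distance $r$. Then $\|\nabla\phi\|^2\le Cr^{d-2}$, and the claim follows from $\psi(z)\ge z^2/2$. □

### C. PROOF OF THEOREM 3

For small enough $c$, Theorem 2 gives $|\log(\tilde y_s/y_s)|\le\eta$. Hence $e^{-3\eta}y_s\le\hat y_s\le e^{-\eta}y_s$. The rates in step 3 therefore lie in $[e^{-\varepsilon}y_s,y_s]$. It remains to show that they are supported.

Let $q^*$ be optimal attempt probabilities, and write (6) as $q^{(n+1)}=\Phi(q^{(n)})$. On $0\le q\le q^*$, each component of $\Phi$ is finite and nondecreasing. It is also convex, being the exponential of a convex function. Since $q^*$ supports $y$, we have $\Phi(q^*)\le e^{-\eta}q^*$. Thus $0\le q^{(n)}\le q^{(n+1)}\le q^*$, and every iterate is a valid choice of probabilities.

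We claim that

$$q^{(n+1)}-q^{(n)}\le e^{-\eta n}\left(q^*-q^{(n)}\right).$$

This is clear for $n=0$. If it holds for $n$, put $\lambda=e^{-\eta n}$. Then $q^{(n+1)}\le(1-\lambda)q^{(n)}+\lambda q^*$. Applying $\Phi$ gives

$$q^{(n+2)}-q^{(n+1)}\le\lambda\left(e^{-\eta}q^*-q^{(n+1)}\right)\le\lambda e^{-\eta}\left(q^*-q^{(n+1)}\right),$$

which proves the claim.

The rate of $h$ under $q^{(n)}$ is $\hat y_sq_h^{(n)}/q_h^{(n+1)}$. Since $q_h^{(n+1)}\ge\hat y_s$, this rate is at least $\hat y_s-e^{-\eta n}$. At the last iteration,

$$e^{-\eta n}\le(\eta/2)(y_{\min}/3)\le(1-e^{-\eta})\hat y_s,$$

so the rate $e^{-\eta}\hat y_s$ is supported.

Step 1 takes at most $r+H$ rounds. Step 2 has at most $CM/\varepsilon^2$ iterations, each taking two rounds. Finally, $\kappa(r)\ge1/(r+1)$ and the hypothesis give $M/\varepsilon^2\le Cr$. □

### D. PROOF OF LEMMA 2

We treat each route as one weighted session. All constants in this section are absolute. Let $\mu=1/2$ for the tuned lever and $\mu=1$ for the untuned lever.

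Call the relays and the transmitters of resistors *regular* nodes. Each of them transmits a single hop. Let $O_i$ be the price of that hop, and define the *imbalance* of node $i$ as

$$b_i=O_i-P_i^*W_i.$$

The sources of cells interfere with no hop, so they may transmit with probability one. Neither they nor the nodes that only receive contribute to $D$.

#### D.1 The Reference Point

Let the regular nodes transmit with probabilities $P^*$, and ignore the probe. Then the two hops of every cell other than $\mathsf Z$ have equal rates:

| Cell | First hop | Second hop |
|---|---|---|
| Center | $\frac14\cdot\frac13\cdot\frac13$ | $\frac34\cdot\frac1{27}$ |
| Side | $\frac13\cdot\frac14$ | $\frac23\cdot\frac18$ |
| $\mathsf F_n$ | $\frac1n$ | $\frac{n-1}{n}\cdot\frac1{n-1}$ |
| $\mathsf A_j$, $\mathsf B_j$ ($j\ge1$) | $\frac14$ | $\frac14$ |
| $\mathsf C_j$ | $\frac12$ | $\frac12$ |
| $\mathsf Z$ | $\frac12$ | $\frac\mu2$ |

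Let $\theta^\sigma$ be the price vector whose first-hop prices are those of Table 1. Each of these lies between zero and the weight of its route. The second hop of a cell receives the remaining weight, and a one-hop route receives its whole weight. We check that every imbalance vanishes at $\theta^\sigma$.

- For a center relay, $O=K(12-3\tau)$ and $W=K(16-4\tau)$. For a side relay, $O=K(4+2\tau)$ and $W=K(6+3\tau)$.
- The values of $\tau$ at the two ends of an edge sum to one. An edge resistor therefore jams a total price of $21K$ at center ports, or $10K$ at side ports. Its weight is $26$ or $7$ times this amount, as required. Boundary resistors have the same ratios.
- Write $\mathsf F_9$ for the side cell, whose weight and price fit the formulas for $\mathsf F_n$. The weights satisfy $m_n=(n-1)m_{n+1}$, and the first-hop prices satisfy $\theta_n=(1-1/n)\theta_{n+1}$. Hence $m_n-\theta_n=(1-1/n)(m_n+m_{n+1}-\theta_{n+1})$.
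- The second hop of $\mathsf B_j$ has price $v_j=2a_j-\sigma t_j/2$, including for $j=0$. For $j\ge1$, the first-hop prices of $\mathsf A_j$ and $\mathsf B_j$ sum to $v_j$, which balances $\mathsf B_j$. The second hop of $\mathsf A_j$ has price $2a_j+2a_{j-1}+\sigma t_j=v_j+v_{j-1}$, which balances $\mathsf A_j$.
- The second hop of $\mathsf Z$ has price $1+2a_k-\sigma L=(1+\sigma L)+v_k$.
- If $\mathsf C_j$ jams a cell of weight $m$ and first-hop price $\alpha$, then $O=m-\alpha/2$ and $W=2m-\alpha$.

#### D.2 The Dual Function

Let $\theta$ be any price vector for $S^\sigma$. Let $\xi$ be its price on the first hop of $\mathsf Z$, and put $\xi^\sigma=1+\sigma L$. A regular node contributes

$$O_i\log P_i^*+(W_i-O_i)\log(1-P_i^*)+W_i\,\mathrm{KL}(O_i/W_i\,\|\,P_i^*)$$

to $D(\theta)$, where KL is the binary relative entropy.

The first two terms, summed over the nodes, give the price-weighted sum of the logarithms of the reference rates. By D.1, this is a constant minus $\xi\log\mu$. The probe contributes $\max_P[\log P+\xi\log(1-P)]$. Therefore

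$$D(\theta)=\text{const}+E(\theta)+\gamma(\xi),\tag{11}$$

where

$$E(\theta)=\sum_{i\text{ regular}}W_i\,\mathrm{KL}(O_i/W_i\,\|\,P_i^*),\qquad \gamma(\xi)=\xi\log\frac\xi\mu-(1+\xi)\log(1+\xi).$$

The function $E$ is convex, and $E(\theta^\sigma)=0$. Pinsker's inequality gives

$$E(\theta)\ge2\sum_{i\text{ regular}}b_i^2/W_i.\tag{12}$$

#### D.3 Moving the Last Price Is Costly

We show that every price vector satisfies

$$(\xi-\xi^\sigma)^2\le\Lambda E(\theta),\qquad\text{where }\Lambda=C(1+L+L^2/T).\tag{13}$$

For a cell $X$, let $d(X)$ be the deviation of its first-hop price from $\theta^\sigma$. Its second-hop price deviates by $-d(X)$. The imbalances are linear in the prices and vanish at $\theta^\sigma$, so

$$\begin{aligned}
b(\text{side})&=-d(\text{side})-\tfrac23d(\text{center}),\\
b(\text{resistor})&=P^*\textstyle\sum_{X\text{ jammed}}d(X),\\
b(\mathsf F_n)&=-d(\mathsf F_n)+(1-1/n)\,d(\mathsf F_{n+1}),\\
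b(\mathsf A_j)&=-d(\mathsf A_j)-\tfrac12d(\mathsf B_j)+\tfrac12d(\mathsf B_{j-1}),\\
b(\mathsf B_j)&=-d(\mathsf B_j)-\tfrac12d(\mathsf A_j),\\
b(\mathsf Z)&=-d(\mathsf Z)+\tfrac12d(\mathsf B_k).
\end{aligned}\tag{14}$$

Put $\phi_u=d(\text{center of }u)$ on the class of the root, and $\phi_u=-d(\text{center of }u)$ on the other class. By the first two lines of (14), each term of (7) is the square of a combination of at most three imbalances, with bounded coefficients. No imbalance is used twice. All $W_i$ are at most $CK$, so (12) gives $\kappa\phi_{\text{root}}^2\le CKE$. The first and third lines of (14), together with $\kappa\le1$, then give

$$|d(\mathsf B_0)|\le C\sqrt{KE/\kappa}.$$

The fourth and fifth lines of (14) give

$$3d(\mathsf B_j)=-d(\mathsf B_{j-1})+2b(\mathsf A_j)-4b(\mathsf B_j).$$

At the relays of $\mathsf A_j$ and $\mathsf B_j$, Table 1 shows that $W_i\le C(1+K3^{-j})\le C(1+L)3^{k-j}$. At the relay of $\mathsf Z$, we have $W_i\le C(1+L)$. Iterating the recursion and using (12) and the last line of (14), we obtain

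$$|d(\mathsf Z)|\le C3^{-k}\sqrt{KE/\kappa}+C\sqrt{(1+L)E}\ \sum_{j=1}^k3^{-(k-j)/2}.$$

Since $3^{-k}\sqrt{K/\kappa}=4L/\sqrt T$, this proves (13).

#### D.4 The Optimal Price

Now let $\theta$ minimize $D$. By Lemma 1, the probe transmits with probability $1/(1+\xi)$, and this is also its rate. The first hop of $\mathsf Z$ has positive rate, so $\xi>0$.

Move from $\theta$ a fraction $\lambda$ of the way to $\theta^\sigma$. By convexity, $E$ falls by at least $\lambda E(\theta)$, while $D$ cannot fall. Letting $\lambda\to0$ in (11) gives

$$0\le E(\theta)\le(\xi^\sigma-\xi)\gamma'(\xi)=(\xi^\sigma-\xi)\log\frac{\xi}{\mu(1+\xi)}.\tag{15}$$

As $k$ runs through $2,4,\dots$, the value of $L$ starts at $K/36$ and falls by factors of nine. For any $\ell\in(0,K]$, we can therefore arrange that $\ell/324<L\le\ell/36$.

**The tuned lever.** Take $\ell=\min(1,\sqrt T)$, so that $\Lambda\le C$. The logarithm in (15) has the sign of $\xi-1$. For $\sigma=0$, it follows that $\xi=1$ and $E=0$. For $\sigma=1$, it follows that $1\le\xi\le1+L$. In the latter case, (13) and (15) give

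$$1+L-\xi\le\Lambda\log\frac{2\xi}{1+\xi}\le\Lambda(\xi-1).$$

Hence the optimal price in $S^1$ satisfies

$$1\ge\xi-1\ge L/(1+\Lambda)\ge c\min(1,\sqrt T).\tag{16}$$

The two rates of the probe have ratio $(1+\xi)/2\ge1+c\min(1,\sqrt T)$.

**The untuned lever.** Suppose that $T\ge1$ and take $\ell=T$, so that $\Lambda\le CT$. The logarithm in (15) is now negative, so $\xi\ge\xi^\sigma$. Thus $\xi\ge1+L$ for $\sigma=1$. For $\sigma=0$, (13) and (15) give

$$(\xi-1)^2\le\Lambda(\xi-1)\log(1+1/\xi)\le\Lambda.$$

The two rates of the probe therefore have ratio at least $(2+L)/(2+\sqrt\Lambda)\ge c\sqrt T$.

Part (a) follows by using the untuned lever when $T$ exceeds a large absolute constant, and the tuned lever otherwise.

#### D.5 Proof of Part (b)

Use the tuned lever. In $S^0$ we have $E=0$ and $\xi=1$, so the probe and the route $\mathsf C_{k+1}$ both have rate $1/2$.

Write $P_0$, $P_Z$ and $P_C$ for the attempt probabilities of the probe and of the relays of $\mathsf Z$ and $\mathsf C_{k+1}$. Consider the optimum of $S^1$. The second hop of every cell has price $W_iP_i>0$, so it is tight. Applied to $\mathsf C_{k+1}$, this gives $P_C\le1-P_C$. Both hops of $\mathsf Z$ are tight because $\xi>0$, and by Lemma 1 its source transmits with probability one. The rate $Y$ of this route therefore satisfies

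$$Y=\frac{\xi}{1+\xi}(1-P_Z)=P_Z(1-P_C).$$

Eliminating $P_Z$ gives

$$\frac1Y=1+\frac1\xi+\frac1{1-P_C}\le3+\frac1\xi.$$

Now let $P_0,P_Z,P_C$ be the common values in the statement. Pattern $S^0$ requires $P_0\ge(1-\varepsilon)/2$ and $P_C\ge(1-\varepsilon)/2$. Pattern $S^1$ requires both $(1-P_0)(1-P_Z)$ and $P_Z(1-P_C)$ to be at least $(1-\varepsilon)Y$. Multiplying the four inequalities gives

$$\tfrac14(1-\varepsilon)^4Y^2\le P_0(1-P_0)\,P_Z(1-P_Z)\,P_C(1-P_C)\le\tfrac1{64}.$$

Hence $(1-\varepsilon)^2\le(3+1/\xi)/4$, and so $\varepsilon\ge(\xi-1)/(8\xi)$. The claim follows from (16). □

### E. PROOF OF THEOREM 4

Since $\mathbb Z^3$ is an induced subgraph of $\mathbb Z^d$ for $d>3$, it suffices to treat the strip and $d=2,3$. Let $e_1,e_2,e_3$ be the unit vectors, and take the strip to be $\mathbb Z\times\{-2,\dots,5\}$. An adjacency affects (1) only if one of its ends transmits and the other receives.

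**Blocks.** Index the blocks by $(i,w)$, where $i\ge0$ and $w\in\mathbb Z^{d-1}$, or $w\in\{0,1\}$ for the strip. Put the center relay of block $(i,w)$ at $(6i,4w)$. Each block faces a direction $e$ perpendicular to $e_1$, chosen as follows.

On the strip, the two blocks of a column face each other. On the grids, column $i$ uses the axis $e_3$ if $d=3$ and $\lfloor i/2\rfloor$ is odd, and the axis $e_2$ otherwise. A block faces the positive direction of this axis if $i$ plus the corresponding coordinate of $w$ is even, and the negative direction otherwise. Thus every block faces a block that faces it.

The positions of the nodes, relative to the center relay, are as follows.

| Route | Source | Relay | Final receiver |
|---|---|---|---|
| Center cell | $-e$ | $0$ | $e$ |
| Side cells | $\pm e_1-e$ | $\pm e_1$ | $\pm2e_1$ |
| Resistor to block $(i+1,w)$ | $3e_1$ | | $3e_1+e_2$ |
| Resistor to the facing block | $2e$ | | $2e+e_1$ |

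The transmitting neighbors of each receiver are those prescribed in Section 5.2:

- The center relay hears its source and the two side relays.
- A side relay hears its source and the center relay.
- A sink hears its relay and the route that jams it.
- The receiver of a resistor hears only its own source.

The block graph is bipartite, by the parity of the sum of the indices. Keep the blocks with $i+\|w\|_1\le r$, and take $(0,0)$ as the root. A port whose partner has been removed becomes a boundary port and keeps its resistor.

**Stubs and lever.** The left ports of column $0$ are still free. Write $[a,b]$ for the position $-ae_1+be_2$ relative to the center relay of such a block. Its free port is $[2,0]$. Put the source, relay and sink of $\mathsf F_n$ at $[19-2n,-1]$, $[19-2n,0]$ and $[20-2n,0]$.

At the root, stage $j$ of the lever is placed as follows, with $a=12+3j$.

| Cell | Source | Relay | Sink |
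|---|---|---|---|
| $\mathsf A_j$ | $[a,1]$ | $[a,0]$ | $[a,-1]$ |
| $\mathsf B_j$ | $[a+1,1]$ | $[a+1,0]$ | $[a+2,0]$ |
| $\mathsf C_j$ | $[a+(-1)^j,-2]$ | $[a,-2]$ | $[a-(-1)^j,-2]$ |

For $j=k+1$, put $\mathsf Z$ in the place of $\mathsf A_j$, and put the probe in the place of the second hop of $\mathsf B_j$. Include $\mathsf C_{k+1}$ if the lever is tuned.

No unwanted interference arises. Each sink at height $0$ has unused positions above and below it. Each sink at height $-1$ has unused positions on both sides. At height $-2$, the alternating signs put sinks next to sinks and sources next to sources. The neighboring stubs occupy only the heights $3,4$ and $-4,-5$.

**Conductance.** Extend a function $\phi$ on the blocks by zero to the removed blocks. Then (7) is its energy on the infinite block graph. On the strip, the row $w=0$ alone gives $\kappa_\Gamma\ge1/(r+1)$.

On the grids, every edge of the half-lattice $\{i\ge0\}$ can be replaced by a path of length at most seven in the block graph. The path moves right by at most three columns, crosses, and returns. Each edge is used by boundedly many such paths. Reflecting $\phi$ in $i=0$ therefore gives an admissible function in (3) whose energy is at most $C$ times (7). In all cases, $\min(1,\kappa_\Gamma)\ge c\kappa(r)$.

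**Conclusion.** Take $K=\lfloor M/M_0\rfloor$ and $\kappa=\min(1,\kappa_\Gamma)$, so that $T\ge cM\kappa(r)$. Boundary resistors belong to blocks with $i+\|w\|_1=r$. Their nodes are at distance greater than $r$ from the probe and from the relays of $\mathsf Z$ and $\mathsf C_{k+1}$. Lemma 2(a) now gives part (a).

Within $r$ rounds, these three transmitters cannot distinguish $S^0$ from $S^1$, so their outputs have the same joint distribution in both patterns. If $\varepsilon$ is below the bound of Lemma 2(b), no triple of outputs can succeed in both. One of the two success probabilities is then at most $1/2$, which gives part (b).

Finally, $L\ge c\min(1,T)\ge c/r$. Hence $3^k=K/(4L)\le CMr$, which gives the size of the box. □

### F. PROOF OF THEOREM 5

For part (a), the hearing graph has maximum degree at most $\nu(\Delta_X+1)$. Repeat the proof of Theorem 2 with $\phi$ defined on $X$, and with $\chi_s$ equal to its value at the vertex that holds the source of $s$. Each vertex holds the sources of at most $\nu M$ sessions of each pattern, so the same estimate of $Q$ applies.

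For part (b), place a ring of $2\deg(v)$ blocks at each vertex $v$ within distance $r$ of $o$. Consecutive blocks are joined through their side ports, and their classes alternate. For each edge of $X$ at $v$, reserve one block of each class.

If both ends of an edge carry rings, join the center ports of the four reserved blocks in two pairs, each pair having one block at either end and one of either class. Place both resistors at one end of the edge. If only one end carries a ring, make its two reserved center ports boundary ports, and place their resistors at the other end, which is at distance $r+1$ from $o$.

Remove one edge of the ring at $o$. Attach a stub to one of the freed ports and the lever to the other. Choose an infinite path $o=v_0,v_1,\dots$ in $X$, and place stage $j$ of the lever at $v_{\min(j,\,k+1-j)}$. Place the stub and the rest of the lever, including the probe, at $o$.

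Let the hearing graph contain only the links and the adjacencies of Section 5.2. Its maximum degree is four, and its density is bounded in terms of $\Delta_X$. The patterns $S^0$ and $S^1$ agree within distance $r$ of $o$.

Given a function on the blocks, define a function on $X$ by selecting one block of each ring, with the root selected at $o$, and by using zero where there is no ring. Its difference across an edge of $X$ is a sum of boundedly many of the quantities that are squared in (7), and each of these is used boundedly often. Since also $\kappa(o,r)\le\Delta_X$, we obtain $\min(1,\kappa_\Gamma)\ge c\kappa(o,r)$. Lemma 2(a), with $K=\lfloor M/M_0\rfloor$, completes the proof. □
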